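# Exact rates and fastest distributions for randomized subspace actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact decay rate of the error moments of the randomized subspace action algorithm is studied as a function of the distribution of the random subspace. The invariant measure on the Grassmannian is known to minimize the Kaczmarz upper bound for the moment of order $2s$, for every $s>0$. It is proven that, in all dimensions, it minimizes the exact rate if and only if $s$ is an integer. For each $N$, a single finite tight fusion frame is shown to be strictly faster at all noninteger $s<N$. All fastest distributions are determined when $s$ is an integer or $s<1$, and the Shor–Sloane packings are proven to be fastest for an interval of orders $s<3$.

## 1. Introduction

Fusion frames represent a signal by its projections onto a redundant family of subspaces. They were introduced in [CK], and they model distributed systems in which each processor sees only part of the data. Let $\mathbb H=\mathbb R$ or $\mathbb C$, and let $P_W$ be the orthogonal projection onto $W\subset\mathbb H^d$. Finitely many subspaces $U_i$ with weights $v_i>0$ form a *tight fusion frame* if $\sum v_i^2P_{U_i}$ is a multiple of the identity. We identify such a frame with the distribution that selects $U_i$ with probability proportional to $v_i^2$.

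### 1.1. Subspace actions and their rates

Fix $1\le k<d$. Let $W_1,W_2,\dots$ be independent with common distribution $\mu$ on the Grassmannian $G(k,d)$. The subspace action algorithm recovers $x$ from $y_n=P_{W_n}x$ by iterating
$$x_n=x_{n-1}+y_n-P_{W_n}x_{n-1}.$$
With $Q_W=I-P_W$, its error is $x-x_n=M_n(x-x_0)$, where $M_n=Q_{W_n}\cdots Q_{W_1}$.

Chen and Powell [CP] controlled the error by the *Kaczmarz bound*
$$\alpha_s(\mu)=\sup_{\|x\|=1}\Big(\int\|Q_Wx\|^{2s}\,d\mu(W)\Big)^{1/s}.$$
Call $\mu$ *tight of order $s$* if this integral does not depend on $x$. They proved that the minimizers of $\alpha_s$ are exactly the tight distributions, among them the invariant measure $\Gamma$. They also observed that the bound can be pessimistic: for $k=1$ and $s=1/2$, a randomized orthonormal basis outperforms $\Gamma$.

We ask which distributions are actually the fastest, and in particular when $\Gamma$ is. Define the *exact rates*
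$$\rho_s(\mu)=\lim_{n\to\infty}\big(\mathbb E\|M_n\|^{2s}\big)^{1/n},\qquad \gamma_s=\rho_s^{1/s},\qquad \gamma_0(\mu)=\lim_{n\to\infty}\exp\Big(\frac1n\mathbb E\log\|M_n\|^2\Big).$$
Then $\gamma_s\le\alpha_s$, and $\|M_n\|^{2/n}\to\gamma_0$ almost surely by Kingman's theorem.

For a fixed linear system, sampling probabilities have been optimized for an error bound in [DSP] and for the exact mean square rate in [AWL]. The Lyapunov exponent of rank one matrices is optimized in [AP]. Our matrices have rank one when $k=d-1$, and the problem then reduces to minimizing the $p$-frame energy with $p=2s$ (Example 3.4). For that energy, the uniform measure is optimal exactly for even $p$, orthonormal bases are optimal for $p<2$, and tight designs are optimal on intervals of $p$; see [EO, BGMPV]. Those results are the model for ours. When $k\le d-2$, which includes the Kaczmarz algorithm [SV] for all $d\ge3$, the norm of $M_n$ no longer factors into pair interactions.

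### 1.2. Overview and main results

Our contributions are as follows. The first three hold over both fields and for all $1\le k<d$.

1. For $s>0$, the invariant measure minimizes $\gamma_s$ if and only if $s$ is an integer. For integer $s$, the functions $\gamma_s$ and $\alpha_s$ have the same minimizers. For other $s$ they have no minimizer in common (Theorem 3.2, Corollary 4.4).
2. For each $N$, one finite tight fusion frame is strictly faster than $\Gamma$ at $s=0$ and at every noninteger $s<N$ (Theorem 4.3). The invariant measure is also suboptimal for every exponential tail event (Corollary 4.5).
3. For $0<s<1$, the fastest distributions are the tight fusion frames with commuting projections (Theorem 3.6).
4. If $\mathbb H=\mathbb R$ and $d=2k$ is a power of two, the Shor–Sloane packing is fastest among all distributions for $s$ in an interval $(3-\delta,3]$ (Theorem 5.2).

We do not determine the minimum for general $k$ and noninteger $s>1$.

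Section 2 contains background. Section 3 proves lower bounds, Section 4 treats noninteger orders, and Section 5 treats half-dimensional subspaces. Section 6 specializes to the Kaczmarz algorithm. Two perturbation lemmas are proven in the Appendix.

## 2. Random subspaces and exact rates

By submultiplicativity, the limits defining $\rho_s$ and $\gamma_0$ are infima. The function $s\mapsto\rho_s$ is nonincreasing and log-convex, and $s\mapsto\gamma_s$ is nondecreasing. Exchanging two infima gives $\gamma_0=\lim_{s\downarrow0}\gamma_s$. Distributions carry the weak topology.

Let $\sigma$ be the uniform probability measure on the unit sphere. Put $\beta=\dim_{\mathbb R}\mathbb H$ and $b=\beta d/2$. If $x$ is a fixed unit vector and $W\sim\Gamma$, or if $W$ is fixed and $x\sim\sigma$, then $X=\|Q_Wx\|^2$ has the Beta distribution with parameters $\beta(d-k)/2$ and $\beta k/2$. Set
$$\lambda(s)=\mathbb EX^s,\qquad \omega(s)=\int|\langle x,y\rangle|^{2s}\,d\sigma(y).$$

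Functions and measures on the sphere are always taken to be invariant under unimodular scalars. Such functions decompose into spaces $\mathcal H_j$ of spherical harmonics of degree $2j$, or bidegree $(j,j)$ over $\mathbb C$. The mean of $Y\in\mathcal H_j$ over $\{y:|\langle x,y\rangle|^2=\xi\}$ is $\psi_j(\xi)Y(x)$, where
$$\psi_j(\xi)={}_2F_1(-j,\,j+b-1;\,b-\beta/2;\,1-\xi),\qquad|\psi_j|\le1.$$
Termwise integration and the Chu–Vandermonde identity give the classical formula
$$\int|\langle x,y\rangle|^{2s}Y(y)\,d\sigma(y)=\omega(s)m_j(s)Y(x),\qquad m_j(s)=\prod_{l=0}^{j-1}\frac{s-l}{s+b+l}.\tag{2.1}$$

For a finite signed measure $\mu$ on $G(k,d)$, we use the standard transfer operator of random matrix theory [LP],
$$T_{s,\mu}f(x)=\int\|Q_Wx\|^{2s}f\Big(\frac{Q_Wx}{\|Q_Wx\|}\Big)\,d\mu(W).$$
For a distribution, $T_{s,\mu}^n1(x)=\mathbb E\|M_nx\|^{2s}$. Let $Rf(W)$ be the mean of $f$ over the unit sphere of $W^\perp$. Define $\bar\mu$ by $\int f\,d\bar\mu=\int Rf\,d\mu$, and let $\bar\mu_j$ be its component in $\mathcal H_j$.

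**Lemma 2.1.** *For $s>0$ and continuous $f$,*
$$T_{s,\mu}1=\lambda(s)\sum_{j\ge0}m_j(s)\bar\mu_j,\qquad \int T_{s,\mu}f\,d\sigma=\lambda(s)\int f\,d\bar\mu.\tag{2.2}$$

*Proof.* Since $\langle x,y\rangle=\langle Q_Wx,y\rangle$ for $y\in W^\perp$, the quantity $\|Q_Wx\|^{2s}$ is a constant multiple of $R(|\langle x,\cdot\rangle|^{2s})(W)$. Integration in $x$ shows that the constant is $\lambda(s)/\omega(s)$. Now (2.1) gives the first identity. For the second, note that when $x\sim\sigma$, the direction of $Q_Wx$ is uniform in $W^\perp$ and independent of its length. ∎

Thus $\mu$ is tight of integer order $t$ exactly when $\bar\mu_1=\dots=\bar\mu_t=0$. For finite support, these are the tight $t$-fusion frames of [BE]. Tightness of a noninteger order forces $\bar\mu=\sigma$, and hence tightness of every order.

## 3. Lower bounds and optimal distributions

For a probability measure $\nu$ on the sphere, let $I_s(\nu)=\iint|\langle x,y\rangle|^{2s}d\nu\,d\nu$ be its frame energy. Put
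$$\theta(s)=\frac{\min_\nu I_s(\nu)}{\omega(s)}\in(0,1],\qquad A_n=\int\mathbb E\|M_nx\|^{2s}\,d\sigma(x).$$

**Theorem 3.1.** *For every distribution $\mu$, every $s>0$ and every $n\ge1$,*
$$\theta(s)A_n\le\rho_s(\mu)^n\le A_n/\omega(s).\tag{3.1}$$
*In particular, $\rho_s(\mu)\ge\theta(s)\lambda(s)$. Moreover, $\rho_s(\mu)$ is jointly continuous in $(s,\mu)$, so fastest distributions exist.*

*Proof.* If $e$ is a top right singular vector of $M$, then $\|Mx\|\ge\|M\|\,|\langle x,e\rangle|$. Hence $\omega(s)\mathbb E\|M_n\|^{2s}\le A_n\le\mathbb E\|M_n\|^{2s}$. This proves the upper bound and shows that $A_n^{1/n}\to\rho_s$.

Let $x,y\sim\sigma$ be independent. The vectors $u=M_nx$ and $v=Q_{W_{n+1}}\cdots Q_{W_{2n}}y$ are independent and identically distributed, and $\langle M_{2n}x,y\rangle=\langle u,v\rangle$. Let $\nu^{(n)}$ be the law of $u/\|u\|$, weighted by $\|u\|^{2s}/A_n$. Then
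$$A_{2n}=A_n^2\,I_s(\nu^{(n)})/\omega(s)\ge\theta(s)A_n^2.\tag{3.2}$$
Iterating gives $\theta A_{2^ln}\ge(\theta A_n)^{2^l}$, and the lower bound follows.

Finally, $A_1=\lambda(s)$, and each $A_n$ is continuous in $(s,\mu)$. By (3.1), $A_n^{1/n}$ converges uniformly in $\mu$ and locally uniformly in $s$. ∎

Continuity of such growth rates is known for general matrices [Mo]. Note that $\rho_s(\mu)=\lambda(s)$ whenever $\mu$ is tight of order $s$. Monotonicity in $s$ also shows that $\gamma_s(\mu)$ is jointly upper semicontinuous up to $s=0$.

**Theorem 3.2.** *Let $t$ be a positive integer. Then*
$$\rho_t(\mu)^2\ge\lambda(t)^2\Big(1+\sum_{j=1}^tm_j(t)\|\bar\mu_j\|_{L^2}^2\Big).\tag{3.3}$$
*Consequently, $\mu$ minimizes $\gamma_t$ if and only if it is tight of order $t$.*

*Proof.* By (2.1), $I_t(\nu)=\omega(t)\sum_{j=0}^tm_j(t)\|\nu_j\|_{L^2}^2$, and these coefficients are positive. So $\theta(t)=1$. By (2.2), $\nu^{(1)}=\bar\mu$. Combine the equality in (3.2) for $n=1$ with (3.1) for $n=2$. ∎

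**Corollary 3.3.** *Either $\gamma_s(\mu)=\gamma_s(\Gamma)$ for all $s$, or $\gamma_s(\mu)>\gamma_s(\Gamma)$ for all sufficiently large $s$.*

*Proof.* If $\bar\mu=\sigma$, the first alternative holds. Otherwise some $\bar\mu_j$ with $j\geq1$ is nonzero. Apply (3.3) with $t=\lceil s\rceil$, and use $\rho_s\ge\rho_t$, $m_j(t)\to1$ and $\lambda(t)/\lambda(s)\to1$. ∎

**Example 3.4** (Hyperplanes). Let $k=d-1$ and $W=u^\perp$ with $u\sim\nu$. Here $\lambda=\omega$, so $\rho_s\ge\min I_s$. If $\nu$ minimizes $I_s$, its potential is constant on its support, and
$$\mathbb E\|M_n\|^{2s}=\mathbb E\prod_{i<n}|\langle u_i,u_{i+1}\rangle|^{2s}=I_s(\nu)^{n-1}.$$
Thus $\min\rho_s=\min I_s$. By [BGMPV, Theorem 1.1], a tight projective $t$-design minimizes $I_s$ for $t-1\le s\le t$. In $\mathbb R^2$, therefore, $\lceil s\rceil+1$ equally spaced lines are fastest.

**Example 3.5** (Size of the gain). Let $u$ be uniform on $q+1$ mutually unbiased bases of $\mathbb C^q$, with $q$ a prime power [WF]. Let $W^\perp=u\otimes\mathbb C^m$. The same computation gives $\rho_s=(1+q^{2-s})/(q^2+q)$. Fix $m$ and $1<s<2$. As $q\to\infty$, this is asymptotic to $q^{-s}$, which is a lower bound for all distributions since $\gamma_s\ge\gamma_1\ge1/q$. In contrast, $q^s\lambda(s)$ tends to a constant greater than one.

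**Theorem 3.6.** *If $0<s<1$, then $\min_\mu\gamma_s(\mu)=(1-k/d)^{1/s}$. A distribution is a minimizer if and only if it is tight of order one and the projections in its support commute.*

*Proof.* Put $p=1-k/d$. By Theorem 3.2, $\rho_s\ge\rho_1\ge p$. Suppose $\mathbb EQ_W=pI$ and the projections commute, as for a uniformly random coordinate subspace. In a common eigenbasis, each basis vector survives $n$ steps with probability $p^n$. Hence $\mathbb E\|M_n\|^{2s}\le dp^n$ and $\rho_s=p$.

Conversely, let $\rho_s=p$. Then $\rho_1=p$, so $\mathbb EQ_W=pI$. Let $E$ be the orthogonal complement of the span of the common eigenvectors of the projections in the support. Suppose $E\ne0$, and restrict all operators to $E$, regarded as a real space. The restricted rates satisfy $p=\rho_1^E\le\rho_s^E\le p$. Log-convexity and monotonicity give $\rho_2^E=p$.

Let $\mathcal A=\mathbb EQ_W^{\otimes4}$. Since $\mathbb E\langle M_nx,y\rangle^4=\langle\mathcal A^nx^{\otimes4},y^{\otimes4}\rangle$, we have $\|\mathcal A\|\ge p$. Choose a unit tensor $\xi$ with $\mathbb E\|Q_W^{\otimes4}\xi\|^2\ge p$. Write $Q^{(i)}$ for $Q$ acting on the $i$th factor. Then $Q^{\otimes4}\le Q^{(i)}$ and $\mathbb E\|Q_W^{(i)}\xi\|^2=p$. Thus $Q^{(i)}\xi=Q^{\otimes4}\xi$ for all $i$ and all $Q$ in the support. For two such projections $Q$ and $\tilde Q$,
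$$Q^{(1)}\tilde Q^{(1)}\xi=Q^{(1)}\tilde Q^{(2)}\xi=\tilde Q^{(2)}Q^{(3)}\xi=Q^{(3)}\tilde Q^{(1)}\xi=\tilde Q^{(1)}Q^{(1)}\xi.$$
The contractions of $\xi$ over its last three factors form a nonzero subspace of $E$. It is invariant because $Q^{(1)}\xi=Q^{(2)}\xi$, and the projections commute on it. So $E$ contains a common eigenvector, a contradiction. ∎

## 4. Noninteger orders

### 4.1. Perturbations of the invariant measure

The operator $R^*R$ commutes with isometries, so it acts on $\mathcal H_j$ by a scalar $r_j\ge0$. In fact $r_j>0$. To see this, take $W$ with $e_1\perp W$ and $e_2\in W$. The harmonic $(y_1+iy_2)^{2j}$, or $(y_1+y_2)^j\overline{(y_1-y_2)}^{\,j}$ over $\mathbb C$, restricts to $|y_1|^{2j}$ on $W^\perp$.

For $j\ge1$, fix a real $Y_j\in\mathcal H_j$ of unit $L^2$ norm, and put $h_j=RY_j/r_j$. Then
$$\overline{h_j\Gamma}=Y_j\sigma.\tag{4.1}$$

The direction $y$ of $Q_Wx$ satisfies $|\langle x,y\rangle|^2=\|Q_Wx\|^2$. Hence, for $\operatorname{Re}s>-1/2$, the operator $T_{s,\Gamma}$ is convolution with an integrable zonal kernel. Its eigenvalue on $\mathcal H_j$ is $\lambda(s)\kappa_j(s)$, where
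$$\kappa_j(s)=\mathbb E[X^s\psi_j(X)]/\lambda(s).$$
We have $|\kappa_j(s)|<1$ for real $s\ge0$ and $j\ge1$. By the Riemann–Lebesgue lemma, $\kappa_j\to0$ locally uniformly as $j\to\infty$.

**Lemma 4.1.** *For each $N$ there is an open rectangle $\Omega\subset\mathbb C$ containing $[0,N]$ with the following property. Fix a finite set of indices $j\ge1$, and let $\mu=(1+\sum a_jh_j)\Gamma$ with $a$ real and small. Then $\rho_s(\mu)$ extends holomorphically to a neighborhood of $\overline\Omega$, takes the value $1$ at $s=0$, and satisfies, uniformly on $\overline\Omega$,*
$$\frac{\rho_s(\mu)}{\lambda(s)}=1+\sum_ja_j^2\,\frac{m_j(s)}{1-\kappa_j(s)}+O(|a|^3).\tag{4.2}$$

**Lemma 4.2.** *For each positive integer $t$, there are an open disc about $t$ and a neighborhood $\mathcal U$ of $\Gamma$ with the following property. For all $\mu\in\mathcal U$ that are tight of order $t$, the functions $s\mapsto\rho_s(\mu)$ extend to uniformly bounded holomorphic functions on the disc.*

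Both lemmas are proven in the Appendix.

### 4.2. Faster fusion frames

For noninteger $s$, the coefficient $m_{\lceil s\rceil+1}(s)$ is negative, so (4.2) already shows that $\Gamma$ is not a local minimizer. To improve on $\Gamma$ on both sides of an integer, Theorem 3.2 forces the two rate curves to be exactly tangent there. The next theorem arranges this at all integers up to $N$.

**Theorem 4.3.** *For every positive integer $N$, there is a finitely supported distribution $\mu$, tight of orders $1,\dots,N$, such that*
$$\gamma_s(\mu)<\gamma_s(\Gamma)\qquad\text{for all }s\in[0,N]\setminus\{1,\dots,N\}.$$

*Proof.* We may assume that $N$ is even. For $u$ in the cube $U=\prod_{t=1}^N[t-\frac14,t+\frac14]$, write
$$p_u(s)=\prod_{t=1}^N(1-4^{u_t-s})=\sum_{i=0}^N(-1)^ie_i(u)4^{-is},\qquad e_i(u)>0,$$
and put $p=p_{(1,\dots,N)}$.

Shrink $\Omega$ so that the only integers in $\overline\Omega$ are $0,\dots,N$. Choose small closed discs $D_t\subset\Omega$ about $t=1,\dots,N$, inside the discs of Lemma 4.2, on which $p'\ne0$. Let $\mathcal U$ be an open neighborhood of $\Gamma$ that works for all these $t$, and put $K=[\frac12,N]\cup\bigcup D_t$. Fix $\eta>0$, small in terms of these choices.

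We shall choose an even integer $J>N$ and a number $\epsilon>0$. For $\mu\in\mathcal U$ tight of order $N$, define
$$G_\mu(s)=\frac{\rho_s(\mu)/\lambda(s)-1}{\epsilon^2m_J(s)}.$$
The singularities at $1,\dots,N$ are removable. Counting negative factors shows that $m_J(s)p(s)<0$ for noninteger $s\in(0,N)$. So we want $G_\mu$ to have the sign of $p$.

*Step I.* Let $j_i=2^iJ+i$ for $0\le i\le N$. As $J\to\infty$ through even integers,
$$\frac{m_{j_i}(s)}{m_J(s)}=(-1)^i\prod_{l=J}^{j_i-1}\frac{l-s}{l+s+b}\longrightarrow(-1)^i2^{-ib}4^{-is}$$
uniformly on $\overline\Omega$. Since $\kappa_{j_i}\to0$, we can fix $J$ so that
$$\Big|\sum_{i=0}^N\frac{2^{ib}e_i(u)\,m_{j_i}}{(1-\kappa_{j_i})\,m_J}-p_u\Big|<\eta\quad\text{on }\overline\Omega,\text{ for all }u\in U.$$

Put $w_u=1+\epsilon\sum_i(2^{ib}e_i(u))^{1/2}h_{j_i}$ and $\mu_u=w_u\Gamma$. For small $\epsilon$, we have $w_u>0$ and $\mu_u\in\mathcal U$. By (4.1), $\mu_u$ is tight of order $N$. By Lemma 4.1, $G_{\mu_u}$ is holomorphic on $\overline\Omega$. Since $m_J$ has no zero on $\partial\Omega$, (4.2) and the maximum principle allow us to fix $\epsilon$ so that
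$$|G_{\mu_u}-p_u|<2\eta\quad\text{on }\overline\Omega,\text{ for all }u\in U.$$

On $[0,\frac12]$, the functions $p_u$ are uniformly positive. Therefore
$$\gamma_s(\mu_u)<\gamma_s(\Gamma)\qquad(0\le s\le\tfrac12).\tag{4.3}$$
At $s=0$, this uses $\log(\gamma_0(\mu_u)/\gamma_0(\Gamma))=\epsilon^2m_J'(0)G_{\mu_u}(0)<0$.

*Step II.* The functions $h(W)\|Q_Wx\|^{2t}$, with $h\in\{1,h_{j_0},\dots,h_{j_N}\}$, $x\in\mathbb H^d$ and $t=0,\dots,N$, span a finite-dimensional space. By Carathéodory's theorem, there are finitely supported distributions $\Gamma_\ell\to\Gamma$ that agree with $\Gamma$ on this space. Then $\mu_{u,\ell}=w_u\Gamma_\ell$ is a probability measure, tight of order $N$, and it converges to $\mu_u$ uniformly in $u$.

The map $\mu\mapsto G_\mu\in C(K)$ is continuous. This follows from Theorem 3.1 away from the integers, and from Lemma 4.2, Vitali's theorem and the maximum principle on the discs. So for large $\ell$ and all $u$,
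$$|G_{\mu_{u,\ell}}-p_u|<3\eta\quad\text{on }K.\tag{4.4}$$
By upper semicontinuity and compactness, (4.3) also holds for all $\mu_{u,\ell}$ when $\ell$ is large. Fix such an $\ell$.

*Step III.* On the opposite faces $u_t=t\pm\frac14$ of $U$, the values $p_u(t)$ have fixed opposite signs and are bounded away from zero. By (4.4), the same holds for $G_{\mu_{u,\ell}}(t)$. The Poincaré–Miranda theorem gives $u\in U$ for which $G=G_{\mu_{u,\ell}}$ vanishes at all of $1,\dots,N$.

Then $|p_u(t)|<3\eta$, which forces $u_t=t+O(\eta)$. Hence $G-p=O(\eta)$ on $K$. By Cauchy's estimate, $G'-p'=O(\eta)$ on the discs of half the radius of the $D_t$. The constants do not depend on $J,\epsilon,\ell$. Both $G$ and $p$ vanish at $1,\dots,N$, and these zeros of $p$ are simple and are its only real zeros. For small $\eta$, the two functions therefore have the same sign on $[\frac12,N]$. Take $\mu=\mu_{u,\ell}$. ∎

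By Corollary 3.3, no distribution has this property with $N=\infty$. Since every minimizer of $\alpha_s$ is tight [CP, Corollary 4.12], and so has the same rate as $\Gamma$, we obtain the following.

**Corollary 4.4.** *Let $s>0$. The invariant measure minimizes $\gamma_s$ if and only if $s$ is an integer. If $s$ is not an integer, no distribution minimizes both $\gamma_s$ and $\alpha_s$.*

For tail probabilities, even the integer orders give no exception.

**Corollary 4.5.** *For every $0<r<1$, there is a finitely supported $\mu$ such that, for every unit vector $x$,*
$$\limsup_{n\to\infty}\Pr\nolimits_\mu\big[\|M_n\|^2\ge r^n\big]^{1/n}<\lim_{n\to\infty}\Pr\nolimits_\Gamma\big[\|M_nx\|^2\ge r^n\big]^{1/n}.$$

*Proof.* Under $\Gamma$, $\|M_nx\|^2$ is a product of independent Beta variables. By Cramér's theorem, the right side is $\min_{s\ge0}\lambda(s)r^{-s}$. Let the minimum be attained at $t$. By Markov's inequality, the left side is at most $\rho_s(\mu)r^{-s}$ for every $s>0$.

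If $t=0$, use Theorem 3.6 and let $s\to0$. If $t$ is not an integer, use Theorem 4.3. If $t$ is a positive integer, take $\mu=(1+\epsilon h_{t+1})\Gamma$. Then $\rho_t(\mu)=\lambda(t)$. Since $m_{t+1}$ has a simple zero at $t$, (4.2) shows that $\rho_s(\mu)r^{-s}$ has nonzero derivative at $t$ for small $\epsilon$. It therefore takes a smaller value nearby. By continuity, this persists for a finitely supported approximation of $\mu$. ∎

## 5. Optimal distributions in $G(d/2,d)$

In this section $\mathbb H=\mathbb R$ and $d=2k$. Write $S=2Q_W-I$ and $S[x]=\langle Sx,x\rangle$. The law with masses $\frac1{d+2},\frac d{d+2},\frac1{d+2}$ at $0,\frac12,1$ has moments
$$L(s)=\frac{1+2^{-s}d}{d+2},$$
and $L(t)=\lambda(t)$ for $t=1,2,3$.

**Example 5.1** (Shor–Sloane packing [SS, CHRSS]). Let $d=2^r$. Consider the group generated by the $r$-fold Kronecker products of $I$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Let $S$ be uniform on its $(d-1)(d+2)$ nonscalar symmetric elements.

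We use the standard stabilizer calculus. Suppose a unit vector $x$ is fixed by a subgroup $A$ of order $d$, as each coordinate vector is. The centralizer of $A$ is $\pm A$. Thus $Sx=x$ for $d-1$ choices of $S$, and $Sx=-x$ for $d-1$ choices. Every other $S$ anticommutes with half of $A$. In that case $\|Qx\|^2=\frac12$, and $Qx$ is fixed by the group of order $d$ generated by $S$ and its centralizer in $A$. Hence $\mathbb E\|M_nx\|^{2s}=L(s)^n$, and $\rho_s=L(s)$ for all $s>0$.

**Theorem 5.2.** *For each even $d$, there is $\delta>0$ such that every distribution $\mu$ on $G(d/2,d)$ satisfies*
$$\rho_s(\mu)\ge\frac{1+2^{-s}d}{d+2}\qquad(3-\delta<s\le3).$$
*If $d$ is a power of two, the Shor–Sloane packing attains equality.*

The proof starts from Hermite interpolation, as in [BGMPV]. The additional difficulty is to control the distribution of the error direction, and for this we need a spectral gap.

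Fix $\mu$. Let $Q$ and $S$ range over its support, and let $M$ range over finite products of such $Q$, including the empty product. Call a subset $Z$ of the sphere *invariant* if it is nonempty, closed and symmetric, and contains the direction of every nonzero $Qx$ with $x\in Z$. Let $\Sigma$ be the set of unit vectors $x$ such that
$$\|QMx\|^2\in\{0,\tfrac12,1\}\cdot\|Mx\|^2\qquad\text{for all }Q,M.$$
If $\Sigma$ is nonempty, it is invariant. Following [MK], call a subspace *dark* if every $M$ restricts to a multiple of an isometry on it. If a dark subspace meets $\Sigma$, all its unit vectors lie in $\Sigma$. Finally, let $\mathcal P$ be the space of real forms of degree six, restricted to the sphere.

**Lemma 5.3.** *Suppose $\mu$ is tight of order three and $\Sigma\ne\emptyset$. If $f\in\mathcal P$ and $T_{3,\mu}f=\lambda(3)f$, then $f$ is constant.*

*Proof.* Tightness gives $\mathbb ES[x]=\mathbb ES[x]^3=0$ and $\mathbb ES[x]^2=\frac2{d+2}\|x\|^4$. For orthonormal $x,v$, the coefficients of $t^2$ at $x+tv$ give
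$$\mathbb E(S[x]-S[v])^2=4\,\mathbb E\langle Sx,v\rangle^2,\tag{5.1}$$
$$\mathbb E\big(S[x]^2S[v]+4S[x]\langle Sx,v\rangle^2\big)=0.\tag{5.2}$$
By continuity, almost sure identities hold on the whole support.

*Step I. Let $x\in\Sigma$, and let $F\ni x$ be a subspace fixed pointwise by every $S$ that fixes $x$. Then every $Q$ is a multiple of an isometry on $F$.*

Let $v\in F$ be a unit vector orthogonal to $x$. Either $S[x]=0$ or $Sx=\pm x$, and each sign has probability $1/(d+2)$. So the second term in (5.2) vanishes. Since $S[x]=1$ implies $S[v]=1$, (5.2) gives $\mathbb ES[x]S[v]=2/(d+2)$. Both sides of (5.1) therefore vanish, which proves the claim.

*Step II. Let $x,u$ be orthonormal, with $x$ and $y=(x+u)/\sqrt2$ in $\Sigma$. Then each function $t\mapsto S[x\cos t+u\sin t]$ is one of $0,\ \pm1,\ \pm\cos2t,\ \pm\sin2t$. If $\sin2t$ occurs, so does $\cos2t$.*

Write the function as $a_0+a_1\cos2t+a_2\sin2t$. It is bounded by one in absolute value. If $S[x]=\pm1$, then $a_2=0$ and $a_0=S[y]\in\{0,\pm1\}$, which leaves $\pm1$ and $\pm\cos2t$. The case $S[y]=\pm1$ is symmetric. In the remaining case, $a_1=a_2=-a_0$.

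The second moment does not depend on $t$, so $\mathbb Ea_1a_2=0$ and $\mathbb Ea_1^2=\mathbb Ea_2^2$. The first identity forces the function to vanish in the remaining case. The second, together with $\mathbb Ea_1=0$, gives the last assertion.

*Step III. Let $Z\subset\Sigma$ and $Z'$ be disjoint invariant sets. If $(x,x')\in Z\times Z'$ maximizes $\langle x,x'\rangle$, then $\operatorname{span}(x,x')$ is dark.*

Suppose the maximum is positive. If $Qx=x$, then $\langle x,Qx'\rangle=\langle x,x'\rangle$, so maximality forces $Qx'=x'$. Thus Step I applies. If the maximum is zero, then $\langle Sx,x'\rangle=0$ for all $S$, and (5.1) applies. In both cases, every $Q$ is a multiple of an isometry on the plane. It maps the pair either to zero or, after normalization, to another maximizing pair. Induction proves the claim.

It follows that every invariant set $Z'$ meets $\Sigma$. Otherwise we could take $Z=\Sigma$ and conclude that $x'\in\Sigma$.

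*Step IV.* Suppose $f$ is not constant. Since $T_{3,\mu}1=\lambda(3)$, the sets where $f$ is maximal or minimal are invariant. Apply Step III to
$$Z=\Sigma\cap\{f=\max f\},\qquad Z'=\{f=\min f\}.$$
Let $v\perp x$ be a unit vector in the resulting dark plane. We construct a circle in $Z$ that comes closer to $x'$ than $x$ does.

Choose $S_1$ with $S_1[x]=0$, and put $u_1=S_1x$ and $v_1=S_1v$. Then $v_1\perp u_1$, and by darkness $v_1\perp x,v$. Step II gives $S_0$ with $S_0x=x$ and $S_0u_1=-u_1$. By darkness, $S_0v=v$ and $S_0[v+v_1]=S_0[x+u_1]=0$. Hence $S_0v_1=-v_1$.

In particular $S_0[v_1]\ne S_0[x]$, so (5.1) gives $S_2$ with $\langle S_2x,v_1\rangle\ne0$. Put $u_2=S_2x$ and $w=S_1u_2$. Then
$$\langle w,v\rangle=\langle u_2,v_1\rangle\ne0.\tag{5.3}$$
Thus $u_2\ne\pm x,\pm u_1$, and so $u_2\perp x$. Step II for the pair $x,u_1$ gives $u_2\perp u_1$. Step II for the pair $x,u_2$ gives $S_1[u_2]=0$ and $S_0u_2=\pm u_2$. The sign is negative by (5.3).

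Let $Q_i=(I+S_i)/2$. The vectors $x,u_1,u_2,w$ are now orthonormal, and
$$z=2Q_1Q_2x=\tfrac12(x+u_1+u_2+w)\in\Sigma.$$
Since $S_0[z]=(S_0[w]-1)/4$ lies in $\{0,\pm1\}$, we get $S_0w=w$. Therefore $V=Q_0Q_1Q_2$ satisfies $Vx=(x+w)/4$, and $(x+w)/\sqrt2\in\Sigma$.

*Step V.* The space $F=\operatorname{span}(x,v,w)$ is dark. Indeed, suppose $M$ is a nonzero multiple of an isometry on $F$, and $S$ fixes $Mx$. Then $S$ fixes $Mv$ by darkness, and $SMw=\pm Mw$ by Step II. The sign is positive by (5.3). Step I applies to $MF$ and completes the induction.

In particular, $S_1[w]=S_2[w]=0$. Also $\langle S_2w,S_1w\rangle=\langle w,x\rangle=0$. Hence $\langle Vw,w\rangle=\langle Q_2w,Q_1w\rangle=\frac14$. Since $Vw$ is orthogonal to $Vx$ and has the same length, $Vw=(w-x)/4$.

Thus $V$ acts on $\operatorname{span}(x,w)$ as a multiple of the rotation by $\pi/4$, and $Z$ contains eight points of the unit circle of this plane. On that circle, $\max f-f$ is a nonnegative trigonometric polynomial of degree at most six with eight double zeros. It vanishes identically. The circle is also contained in $\Sigma$, hence in $Z$. By (5.3), this contradicts the maximality of $\langle x,x'\rangle$. ∎

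*Proof of Theorem 5.2.* Below, $c$ and $C$ denote positive constants.

*Step I.* For $|s-3|\le\frac12$, let $H_s$ be the cubic that interpolates $\xi^s$ at $0$ and $1$, and doubly at $\frac12$. Put $\phi(\xi)=\xi(1-\xi)(\xi-\frac12)^2$. Then
$$\xi^s=H_s(\xi)+(3-s)\phi(\xi)q_s(\xi),\qquad c\le q_s(\xi)\le C\quad(0\le\xi\le1).\tag{5.4}$$
The lower bound is the Hermite remainder formula. For the upper bound, note that $\xi^s-\xi^3=O(|s-3|)$ in $C^2[0,1]$. The same then holds for $H_s-\xi^3$ and for the remainder, which vanishes at $0$ and $1$ and doubly at $\frac12$. The Beta mean of $H_s$ is $L(s)$.

By the Krein–Rutman theorem for positive operators on spaces of continuous functions [Sch, Appendix], there is a probability measure $\nu$ with $T_{s,\mu}^*\nu=\rho_s(\mu)\nu$. Put
$$\Phi=\iint\phi(\|Q_Wx\|^2)\,d\mu(W)\,d\nu(x).$$

*Step II.* Suppose the theorem fails. Then there are $s_n\uparrow3$ and $\mu_n\to\mu_*$ with $\rho_{s_n}(\mu_n)<L(s_n)$. By Theorems 3.1 and 3.2, $\mu_*$ is tight of order three, and $\rho_3(\mu_n)\ge L(3)$. Extend the secant of the convex function $\log\rho_s(\mu_n)$ through $s_n$ and $3$, and let $n\to\infty$. This gives
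$$\rho_s(\mu_*)\ge L(s)-C(s-3)^2\qquad(3<s\le\tfrac72).$$
On the other hand, (5.4) and tightness give
$$\rho_s(\mu_*)=\int T_{s,\mu_*}1\,d\nu\le L(s)-c(s-3)\Phi.$$
So $\Phi\to0$ as $s\downarrow3$. A weak limit of these measures $\nu$ is an eigenmeasure of $T_{3,\mu_*}^*$ with $\Phi=0$. Its support is invariant and therefore lies in $\Sigma$. Hence Lemma 5.3 applies to $\mu_*$.

*Step III.* Identify $\mathcal P$ with the symmetric tensors of order six, with inner product scaled so that $|1|=1$. Then $\langle f,1\rangle=\int f\,d\sigma$, and each $T_{3,\mu}$ is self-adjoint on $\mathcal P$. Put $\mathcal P_0=1^\perp$.

Take $\mu=\mu_n$ and $s=s_n=3-\tau$, with $n$ large. Abbreviate $T=T_{3,\mu}$, $\lambda=\lambda(3)$, $\rho=\rho_s(\mu)$ and $L=L(s)$. Let $B$ be the compression of $\lambda-T$ to $\mathcal P_0$. The largest eigenvalue of $T_{3,\mu_*}$ is $\lambda$, and it is simple by Lemma 5.3. So $B\ge c$.

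Put $h=T1-\lambda\in\mathcal P_0$. Define $g\in\mathcal P_0$ by $\int f\,d\nu=\langle f,1+g\rangle$ for $f\in\mathcal P$. By (2.2), the functions $T_{t,\mu}1-\lambda(t)$ with $t=1,2,3$ lie in $\mathcal P_0$ and have norm $O(|h|)$. With $X=\|Q_Wx\|^2$, (5.4) becomes
$$T_{s,\mu}1=L+h+\tau\tilde h+\tau\,\mathbb E[\phi(X)q_s(X)],\qquad \tilde h\in\mathcal P_0,\quad|\tilde h|\le C|h|.\tag{5.5}$$
Integration against $\nu$ gives
$$\rho-L\ge\langle h,g\rangle-C\tau|h||g|+c\tau\Phi.\tag{5.6}$$

*Step IV.* Let $f\in\mathcal P_0$ with $|f|=1$, and let $y$ be the direction of $Q_Wx$. Then
$$|X^s-2^\tau X^3|\le C\tau X|X-\tfrac12|,\qquad|f(y)-f(x)|\le C\sqrt{1-X}.$$
The product of these bounds is at most $C\tau\sqrt{\phi(X)}$. Using (5.5), we obtain
$$\begin{aligned}T_{s,\mu}f&=2^\tau Tf+(T_{s,\mu}1-2^\tau T1)f+O\big(\tau\,\mathbb E\sqrt{\phi(X)}\big)\\&=2^\tau(T-\lambda)f+Lf+O\big(\tau|h|+\tau\,\mathbb E\sqrt{\phi(X)}\big).\end{aligned}$$
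Integrate against $\nu$. Self-adjointness gives $\int(T-\lambda)f\,d\nu=\langle f,h-Bg\rangle$. Since $f$ is arbitrary,
$$h=Bg+2^{-\tau}(\rho-L)g+O\big(\tau|h|+\tau\sqrt\Phi\big).$$
Here $\rho-L\to0$ as $n\to\infty$. It follows that $|h|\le C(|g|+\tau\sqrt\Phi)$. Substitution in (5.6) now yields
$$\rho-L\ge c|g|^2+c\tau\Phi-C\tau|g|\big(|g|+\sqrt\Phi\big).$$
The right side is nonnegative for small $\tau$, which contradicts $\rho<L$. ∎

The compactness argument gives no explicit value of $\delta$.

**Question 5.4.** Does Theorem 5.2 hold for all $2\le s\le3$? By Example 3.4 it does when $d=2$. By the sign of the Hermite remainder, it holds on this whole interval for distributions that are tight of order three.

## 6. Kaczmarz algorithm

When $k=1$, the algorithm is the randomized Kaczmarz method with independent directions.

For $0<s<1$, Theorem 3.6 shows that sampling uniformly from an orthonormal basis is the only fastest choice. Its rate is $(1-1/d)^{1/s}$, whereas uniform directions have rate $1-1/d+O(d^{-2})$. For integer $s$, the fastest choices are exactly the weighted projective $s$-designs.

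For noninteger $s>1$, uniform directions are beaten by a finite tight frame. The possible gain is small in high dimensions, since every distribution has $\gamma_s\ge1-1/d$. Example 3.5 shows that for subspaces of fixed codimension the gain can be a constant factor at each iteration.

## Appendix

Both proofs use the following standard perturbation argument. Let $\mathcal B$ be the space $\mathcal C$ of continuous functions on the sphere, or the space $\mathcal C^1$ with norm $\|f\|_\infty+\|\nabla f\|_\infty$. Put $\Pi f=f-\int f\,d\sigma$ and $\mathcal B_0=\Pi\mathcal B$.

Suppose $T_*1=\lambda1$, and suppose that $T_*$ and the inverse of $\lambda-\Pi T_*$ on $\mathcal B_0$ have norms at most $C_0$. For $g\in\mathcal B_0$, the equation $(T_*+E)(1+g)=z(1+g)$ is equivalent to
$$z=\lambda+\int\big(T_*g+E(1+g)\big)d\sigma,\qquad g=(\lambda-\Pi T_*)^{-1}\big(\Pi E(1+g)-(z-\lambda)g\big).\tag{A.1}$$
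If $\|E\|$ is small in terms of $C_0$, this defines a contraction on a small ball in $\mathcal B_0$. The fixed point satisfies $g=O(\|E\|)$ and $\|g\|_\infty\le\frac12$. It depends holomorphically on any parameter on which $T_*$ and $E$ do.

If $T_*+E=T_{s,\mu}$ with $s>0$ and $\mu$ a distribution, then $1+g$ is real and lies between $\frac12$ and $\frac32$. Positivity makes $T_{s,\mu}^n1$ comparable to $z^n$, so $z=\rho_s(\mu)$.

*Proof of Lemma 4.1.* For continuous $h$, the operators $T_{s,h\Gamma}$ form a holomorphic family on $\mathcal C$ for $\operatorname{Re}s>-1/2$. The convolution $T_*=T_{s,\Gamma}$ is compact and preserves $\mathcal C_0$. For $s\in[0,N]$, its eigenvalues on $\mathcal C_0$ differ from $\lambda(s)$. Hence $\lambda(s)-T_*$ is invertible there, with uniformly bounded inverse, for $s$ near a sufficiently thin rectangle $\overline\Omega$.

Take $E=T_{s,h\Gamma}$ with $h=\sum a_jh_j$. By (2.2), (4.1) and analytic continuation,
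$$E1=\lambda\sum a_jm_jY_j,\qquad\int Ef\,d\sigma=\lambda\sum a_j\int Y_jf\,d\sigma.$$
Now (A.1) gives
$$g=\sum\frac{a_jm_j}{1-\kappa_j}Y_j+O(|a|^2),\qquad z=\lambda+\int Eg\,d\sigma,$$
which is (4.2). At $s=0$ we have $E1=0$, so $g=0$ and $z=1$. ∎

*Proof of Lemma 4.2.* The argument follows the stability method of [KL]. For $\operatorname{Re}s>1/2$, the extension $f\mapsto\|y\|^{2s}f(y/\|y\|)$ is a holomorphic family of bounded operators from $\mathcal C^1$ to the $C^1$ functions on the unit ball. Hence $T_{s,\mu}$ is holomorphic on $\mathcal C^1$, with locally uniform bounds independent of $\mu$.

Differentiation gives
$$\|\nabla T_{t,\mu}f\|_\infty\le\chi(\mu)\|\nabla f\|_\infty+2t\|f\|_\infty,\qquad\chi(\mu)=\max_{x,v}\int\|Q_Wx\|^{2t-1}\|Q_Wv\|\,d\mu,\tag{A.2}$$
where $x,v$ range over orthonormal pairs. The function $\chi$ is continuous. Hölder's inequality gives $\chi(\Gamma)<\lambda:=\lambda(t)$, with strict inequality because some $W$ contains $v$ and is orthogonal to $x$.

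We claim that $\lambda-\Pi T_{t,\mu}$ is uniformly bounded below on $\mathcal C^1_0$ for $\mu$ in a convex neighborhood $\mathcal U$ of $\Gamma$. Otherwise there are $\mu_n\to\Gamma$ and unit vectors $f_n\in\mathcal C_0^1$ with $(\lambda-\Pi T_{t,\mu_n})f_n\to0$. A subsequence converges uniformly to some $f\in\mathcal C_0$ with $T_{t,\Gamma}f=\lambda f$, so $f=0$. Along this subsequence $\|\nabla f_n\|_\infty\to1$, and (A.2) gives $\lambda\le\chi(\Gamma)$, a contradiction.

At $\mu=\Gamma$ the operator is onto, because its inverse on $\mathcal C_0$ commutes with isometries and hence preserves $\mathcal C^1$. The method of continuity along segments shows that it is invertible throughout $\mathcal U$, with uniformly bounded inverse. For $\mu\in\mathcal U$ tight of order $t$, apply (A.1) with $T_*=T_{t,\mu}$ and $E=T_{s,\mu}-T_{t,\mu}$. ∎
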